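\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\title{The number of periods needed to learn a seasonal hidden Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\newtheorem{hyp}{}
\renewcommand{\thehyp}{(A\arabic{hyp})}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\paragraph{Abstract} We consider a hidden Markov model whose transition matrices are periodic, with a long period $T$. Each time step of the period has its own positive invertible matrix, and nothing links one step to the next. The $K$ emission distributions are distinct and are not parametrized. We determine how many periods must be observed for these distributions to be estimable as $T$ grows. Over all families spanning a vector space of dimension $d$, the answer is exactly $2(K-d+2)$. This is four periods for linearly independent emission distributions, whatever the number of states, and $2K$ periods for binary observations. With that many periods, an explicit estimator finds $K$ and converges at the parametric rate, although maximum likelihood can be inconsistent. With one period fewer, no estimator is consistent. Our estimator also tolerates trends in the transition matrices and smooth seasonal variations of the emission distributions.

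\section{Introduction}

In a \emph{hidden Markov model} (HMM), an unobserved Markov chain $(X_t)_{t\geq1}$ with $K$ states selects the distributions from which the observations $(Y_t)_{t\geq1}$ are drawn. These \emph{emission distributions} need no parametric form. For a homogeneous ergodic chain with an invertible transition matrix, they are identifiable when they are linearly independent \citep{allman2009,hsu2012,gassiat2016}, and even when they are only distinct \citep{alexandrovich2016}. Rates of convergence and estimators of $K$ are also available \citep{decastro2016,lehericy2019,abraham2023}. Much less is known when the parameters depend on time. \citet{touron2018} studied \emph{seasonal} hidden Markov models (SHMM), whose parameters have period $T$. He obtained identifiability, and the consistency of the maximum likelihood estimator (MLE) in a parametric model, when $T$ is fixed, $K$ is known and the number $J$ of observed periods tends to infinity. The MLE is also known to be consistent under vanishing perturbations \citep{diehn2019} and under polynomial trends in the emission distributions \citep{lehericy2021}.

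\paragraph{Motivation} Seasonal records often contain a few long periods. The rainfall series of \citet{touron2018} has $T=365$ and $J=66$, and many series are much shorter. Each transition matrix is then used only $J$ times. The usual remedy is to make the matrices depend on a few coefficients, for instance through trigonometric polynomials. But it is the Markov dependence that identifies nonparametric emission distributions, so that an error in the seasonal form can change the states that are found. (The situation is different when the marginal mixture alone identifies the emission distributions, see \citealp{pouzo2025}.) This leads to the following question.
\begin{quote}
\emph{Can the hidden states be learnt from a bounded number of periods, with no model for the seasonality of the transitions? If so, how many periods are needed?}
\end{quote}
The number of nuisance parameters is now proportional to the number of observations, as in \citet{neyman1948}. The existing identifiability theorems give no answer. They start from the law of the observations around a given day, which cannot be estimated when $J$ is bounded. Averaging this law over the days destroys the Markov property on which they rely.

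\paragraph{Our contribution} We take emission distributions that are constant in time, as in the rainfall model of \citet{touron2018}, and we denote by $d$ the dimension of their linear span. We prove that they can be estimated consistently as $T\to\infty$, for all families with given $K$ and $d$, if and only if
$$J\geq 2(K-d+2).$$
Thus one needs four periods, plus two for each independent linear relation between the emission distributions. From this threshold on, we estimate the unknown number of states and we reach the rate $(JT)^{-1/2}$, uniformly in $J$, $T$ and the transition matrices. Below it, we construct two models that cannot be told apart, however large $T$ is. The same estimator handles slow trends in the transitions. For this model, we therefore also address the two questions left open by \citet{touron2018}, namely the unknown order and the presence of trends.

The threshold has an algebraic explanation. Let $r=K-d+2$. The Markov property forces some $r\times r$ minors of the local law of the observations to vanish, whatever the transition matrices are. A minor can be estimated from $r$ periods. Its sign may change from day to day, so it has to be squared before it is averaged, which takes $2r$ periods. Conversely, a polynomial of degree less than $2r$ that is nonnegative on positive matrices and vanishes on those of rank less than $r$ is zero. We turn this fact into an exact identity between laws of arbitrarily long trajectories.

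The closest result in form is that of \citet{vandermeulen2019}: a nonparametric mixture with $K$ components is determined by groups of $2K$ draws from a common component, and by groups of four under linear independence. In our setting the periods do not share a hidden state. They only share unknown transition matrices, and the components have to be found from the time dependence. We borrow several ideas: the decomposition into past, present and future \citep{hsu2012,alexandrovich2016}, its Hilbert space version \citep{song2010}, the use of squares to identify mixtures \citep{lindsay1989,vandermeulen2019}, moment conditions free of incidental parameters \citep{bonhomme2012}, and priors with matching moments \citep{lepski1999}.

\paragraph{Outline} In Section \ref{sec2}, we describe the model, identify the emission distributions from averaged moments, and derive the estimator and its rate. In Section \ref{sec3}, we prove that the number of periods cannot be reduced, and that the MLE can fail for any fixed number of periods.

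\section{Consistency result}\label{sec2}

\subsection{Model description}

Let $K\geq2$, $\mathsf X=\{1,\dots,K\}$, and let $\mathsf Y$ be a Polish space. The Markov chain $(X_t)_{t\geq1}$ on $\mathsf X$ moves from time $t$ to time $t+1$ according to the matrix $Q(t)$. Given this chain, the $Y_t$ are independent and $Y_t$ has distribution $\nu_{X_t,t}$. Unless otherwise stated, $\nu_{k,t}=\nu_k$ does not depend on $t$. We write $\nu=(\nu_1,\dots,\nu_K)$ and
$$d:=\dim\mathrm{span}(\nu_1,\dots,\nu_K).$$
For $\alpha,\delta>0$, we consider the following assumptions.

\begin{hyp}\label{A1} $Q_{kl}(t)\geq\alpha$ for all $k,l\in\mathsf X$ and all $t$. \end{hyp}
\begin{hyp}\label{A2} $|\det Q(t)|\geq\delta$ for all $t$. \end{hyp}
\begin{hyp}\label{A3} The distributions $\nu_1,\dots,\nu_K$ are pairwise distinct. In particular, $2\leq d\leq K$. \end{hyp}

Let $\mathcal Q_T(\alpha,\delta)$ be the set of \emph{all} $T$-periodic sequences $Q$ satisfying \ref{A1} and \ref{A2}. We call a period a \emph{year} and we observe $J$ years, that is $Y_1,\dots,Y_n$ with $n=JT$. We denote by $\PP^{Q,\nu}$ their law when $X_1$ follows the stationary distribution of $Q(1)\cdots Q(T)$. The results of this section hold for any other initial distribution as well.

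Let $\rho=1-\alpha$. Under \ref{A1}, two copies of $(X_t,Y_t)$ started from different values at time $s$ can be coupled so that they differ at time $u\geq s$ with probability at most $\rho^{u-s}$. We refer to this as the \emph{forgetting property}.

\paragraph{Loss function} Fix a separable Hilbert space $H_0$ and a measurable map $\Phi_0:\mathsf Y\to H_0$ with $\|\Phi_0\|\leq1$. Let $H=\R\oplus H_0$, $e=(1,0)$ and $\Phi=(1,\Phi_0)$. We require that $\mu\mapsto\int\Phi\,d\mu$ be injective on finite signed measures, and we set $\|\mu\|=\|\int\Phi\,d\mu\|$. One can always take $\Phi_0=(2^{-j}\one_{C_j})_{j\geq1}\in\ell^2$, where $(C_j)$ is a countable $\pi$-system generating the Borel sets. For two families with the same number of elements, let
$$D(\nu,\nu')=\min_{\sigma}\max_k\|\nu_k-\nu'_{\sigma(k)}\|\leq2,$$
where $\sigma$ ranges over permutations. We set $D(\nu,\nu')=2$ if the numbers of elements differ. This is a distance on families up to labelling.

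\paragraph{Example} If $\mathsf Y=\R$, let $w$ be the standard Gaussian measure and $\Phi_0(y)=\one_{[y,\infty)}\in L^2(w)$. Then $\|\nu_k-\nu'_k\|$ is the $L^2(w)$ distance between the distribution functions.

\paragraph{Notations} Let $f_k=\int\Phi\,d\nu_k$ and $F=\mathrm{span}(f_1,\dots,f_K)$, so that $\dim F=d$. As $\langle e,f_k\rangle=1$, no two of the $f_k$ are proportional under \ref{A3}. We denote by $\Sym$ the orthogonal projector of $H^{\otimes m}$ onto the space $\Sym^mH$ of symmetric tensors, and by $uv^*$ the operator $x\mapsto\langle v,x\rangle u$. In the rest of this section, we assume \ref{A1} and \ref{A3} and we fix integers
$$R\geq K-d+2,\qquad L=R-1.$$
All constants depend only on $(\nu,\alpha,\delta,R,\Phi)$.

\subsection{Identifiability}\label{ident}

In this paragraph, the sequence $Q$ need not be periodic. For $t\geq L+2$, the \emph{window} at $t$ is $(X_s,Y_s)_{|s-t|\leq L}$. We associate with it the variables
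$$A_t=\Phi(Y_{t-1})\otimes\dots\otimes\Phi(Y_{t-L}),\qquad\phi_t=\Phi(Y_t),\qquad B_t=\Phi(Y_{t+1})\otimes\dots\otimes\Phi(Y_{t+L}).$$
Given $X_t=k$, they are independent, and we denote their means by $a_k(t)$, $f_k$ and $b_k(t)$. We say that $t$ is \emph{regular} if $|\det Q(s)|\geq\delta$ for $t-L\leq s<t+L$. The first lemma is a non-homogeneous version of a step in \citet{alexandrovich2016}.

\begin{lem}\label{lem-ind}
If $t$ is regular, each of the families $(a_k(t))_{k\in\mathsf X}$ and $(b_k(t))_{k\in\mathsf X}$ is linearly independent.
\end{lem}
\begin{proof}
Let $\mathcal A=\{(\langle u,f_k\rangle)_{k}:u\in H\}\subset\R^K$. This space of functions on $\mathsf X$ has dimension $d$, contains $\one$ and separates the states. Let $V_\ell(s)$ be the space of the functions
$$k\mapsto\E\left[\langle u,\Phi(Y_{s+1})\otimes\dots\otimes\Phi(Y_{s+\ell})\rangle\mid X_s=k\right],\qquad u\in H^{\otimes\ell}.$$
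It contains $\one$. Moreover $V_1(s)=Q(s)\mathcal A$ and $V_\ell(s)=Q(s)\left(\mathcal A\cdot V_{\ell-1}(s+1)\right)$, where $\mathcal A\cdot V$ is the span of the pointwise products. We always have $\mathcal A\cdot V\supset V$. If equality holds and $\one\in V$, then $V$ contains the algebra generated by $\mathcal A$, which is $\R^K$. Since the matrices are invertible, we get $\dim V_L(t)\geq\min(K,d+L-1)=K$. This dimension is the rank of $(b_k(t))_k$. For $(a_k(t))_k$, we apply the same argument to the reversed chain. Its matrices are invertible because all the marginal probabilities in the window are positive.
\end{proof}

Let $2\leq r\leq R$. Given $2r$ windows, with variables $(A^i,\phi^i,B^i)_{1\leq i\leq2r}$, we define an operator on $H^{\otimes r}$ by
\begin{equation}\label{eq-Z}
Z_r=\det\left(\langle A^i,A^{r+j}\rangle\right)_{i,j\leq r}\,\det\left(\langle B^i,B^{r+j}\rangle\right)_{i,j\leq r}\,\left(\phi^1\otimes\dots\otimes\phi^r\right)\left(\phi^{r+1}\otimes\dots\otimes\phi^{2r}\right)^*.
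\end{equation}
Let $G_r(t)$ be the expectation of $Z_r$ when these windows are independent copies of the window at $t$. For $S\subset\mathsf X$, let $f_S=\Sym\left(\bigotimes_{k\in S}f_k\right)$, and let
$$E_r=\mathrm{span}\{f_S:|S|=r\},\qquad P(\nu)=f_{\mathsf X}=\Sym(f_1\otimes\dots\otimes f_K).$$
The next lemma shows that the range of $G_r(t)$ is free of the transition matrices and survives averaging over time.

\begin{lem}\label{lem-range}
There is a constant $\gamma>0$ with the following property. Let $I$ be a finite set of times $t\geq L+2$, of which a proportion at least $\delta$ are regular, and let $G_r=|I|^{-1}\sum_{t\in I}G_r(t)$. If $r>K$, then $G_r=0$. If $r\leq K$, then $G_r$ is positive semidefinite, its range is $E_r$, and its nonzero eigenvalues are at least $\gamma$.
\end{lem}
\begin{proof}
Fix $t$ and let $\pi$ be the law of $X_t$. The expression \eqref{eq-Z} is linear in each of its $6r$ arguments. Conditioning on the central states of the windows, we obtain
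$$G_r(t)=\sum_{k,l\in\mathsf X^r}\Big(\prod_{i=1}^r\pi_{k_i}\pi_{l_i}\Big)\det\left(\langle a_{k_i},a_{l_j}\rangle\right)\det\left(\langle b_{k_i},b_{l_j}\rangle\right)\Big(\bigotimes_if_{k_i}\Big)\Big(\bigotimes_jf_{l_j}\Big)^*.$$
A term vanishes if $k$ or $l$ has a repeated entry, which settles the case $r>K$. The product of the two determinants does not change when the entries of $k$, or those of $l$, are permuted. Hence
$$G_r(t)=\sum_{|S|=|S'|=r}\Gamma_{SS'}(t)f_Sf_{S'}^*,$$
where $\Gamma(t)$ is the Gram matrix of the vectors $r!\,(\prod_{k\in S}\pi_k)(\bigwedge_{k\in S}a_k)\otimes(\bigwedge_{k\in S}b_k)$. It is always positive semidefinite, and by Lemma \ref{lem-ind} it is positive definite if $t$ is regular.

Now $\Gamma(t)$ is a continuous function of the law of $X_{t-L}$ and of $Q(t-L),\dots,Q(t+L-1)$. For regular $t$, these parameters lie in the compact set where all entries are at least $\alpha$ and all determinants are at least $\delta$ in absolute value. Lemma \ref{lem-ind} applies at every point of this set. Thus $\Gamma(t)\succeq\gamma_0\,\mathrm{Id}$ for a constant $\gamma_0>0$, and $G_r\succeq\delta\gamma_0\sum_{|S|=r}f_Sf_S^*$. As the range of $G_r$ is contained in $E_r$, the result follows.
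\end{proof}

It remains to recover $K$ and the $f_k$ from the single space $E_r$. It turns out that their product $P(\nu)$ is the unique solution of a linear problem. For $m\geq r$, let
$$\mathcal P_m=\Sym^mH\cap\left(E_r\otimes H^{\otimes(m-r)}\right).$$

\begin{lem}\label{lem-prol}
Assume that $K-d+2\leq r\leq K$. Then $\mathcal P_m\neq\{0\}$ for $r\leq m\leq K$, $\mathcal P_K=\R P(\nu)$, and $\mathcal P_{K+1}=\{0\}$.
\end{lem}

Spaces spanned by products of linear forms are studied in zonotopal algebra. The passage from lines to hyperplanes in the proof below could also be deduced from \citet{holtz2011} or \citet{ardila2010}. We give a direct argument.

\begin{proof}
An element of $\mathcal P_m$ is symmetric and belongs to $F\otimes H^{\otimes(m-1)}$, hence to $\Sym^mF$. We identify a tensor $q\in\Sym^mF$ with the homogeneous polynomial $x\mapsto\langle q,x^{\otimes m}\rangle$ on $F$. Then $f_S$ is the product of the linear forms $\ell_k=\langle f_k,\cdot\rangle$, $k\in S$. The space $\mathcal P_m$ consists of the homogeneous polynomials of degree $m$ whose derivatives of order $m-r$ all belong to $E_r$. By the product rule, $f_S\in\mathcal P_m$ when $|S|=m$. This proves the first statement and shows that $P(\nu)\in\mathcal P_K$.

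Let $q\in\mathcal P_K$. We call \emph{flat} an intersection $\Lambda$ of some of the hyperplanes $\{\ell_k=0\}$ of $F$, and we denote by $\mu(\Lambda)$ the number of $\ell_k$ that vanish on $\Lambda$. We prove by induction on $\dim\Lambda\in\{1,\dots,d-1\}$ that
\begin{equation}\label{eq-flat}
\text{all the derivatives of $q$ of order less than $\mu(\Lambda)$ vanish on $\Lambda$.}
\end{equation}
If $\dim\Lambda=1$, then $\mu(\Lambda)\geq d-1\geq K-r+1$. Each $f_S$ with $|S|=r$ has at least $\mu(\Lambda)-(K-r)\geq1$ factors that vanish on $\Lambda$. The derivatives of $q$ of order $K-r$ are combinations of these products, so the derivatives of order $\mu(\Lambda)-1$ vanish on $\Lambda$. By Euler's identity for homogeneous polynomials, so do those of lower order.

Now let $\dim\Lambda\geq2$. The forms $\ell_k$ that do not vanish on $\Lambda$ cut out distinct hyperplanes $\Lambda_1,\dots,\Lambda_N$ of $\Lambda$. These are flats and $\sum_i(\mu(\Lambda_i)-\mu(\Lambda))=K-\mu(\Lambda)$. Moreover $N\geq2$, because the $\ell_k$ have no common zero but $0$. Suppose that a derivative of $q$ of order $j<\mu(\Lambda)$ has a nonzero restriction to $\Lambda$. This restriction has degree $K-j$. By the induction hypothesis, it is divisible by the power $\mu(\Lambda_i)-j$ of an equation of $\Lambda_i$, for each $i$. Therefore
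$$K-j\geq\sum_{i=1}^N(\mu(\Lambda_i)-j)=K-\mu(\Lambda)+N(\mu(\Lambda)-j)>K-j,$$
a contradiction. This proves \eqref{eq-flat}. Taking $\Lambda=\{\ell_k=0\}$, we see that each $\ell_k$ divides $q$. No two of these forms are proportional, so $q\in\R P(\nu)$.

Finally, let $q\in\mathcal P_{K+1}$ be nonzero. Its first derivatives belong to $\mathcal P_K$, so the map $u\mapsto\partial_uq$ has rank one. Thus $q$ is constant in the directions of a hyperplane, and it is a multiple of $\ell^{K+1}$ for some linear form $\ell$. Then $P(\nu)$ is a multiple of $\ell^K$, which contradicts \ref{A3}.
\end{proof}

The last lemma states that $P(\nu)$ can be factorized in a stable way.

\begin{lem}\label{lem-fact}
There is a constant $C$ such that $D(\nu,\nu')\leq C\|P(\nu')-P(\nu)\|$ for every family $\nu'$ of $K$ probability measures.
\end{lem}
\begin{proof}
Let $f'_k=\int\Phi\,d\nu'_k$ and fix $j\in\mathsf X$. The operator $x\mapsto x-\langle e,x\rangle f_j$ has norm at most $3$. Its $K$-th tensor power maps $P(\nu)$ to $0$ and $P(\nu')$ to $\Sym(\bigotimes_k(f'_k-f_j))$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries \citep{marcus1963}, so that for any vectors $x_k$,
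$$K!\,\|\Sym(x_1\otimes\dots\otimes x_K)\|^2=\mathrm{per}\left(\langle x_k,x_l\rangle\right)\geq\prod_k\|x_k\|^2.$$
Hence $\prod_k\|f'_k-f_j\|\leq\theta:=3^K\sqrt{K!}\,\|P(\nu')-P(\nu)\|$ for every $j$. Let $2s=\min_{j\neq k}\|f_j-f_k\|>0$. If $\theta\geq s^K$, the result follows from $D\leq2$. Otherwise, each $f_j$ is at distance less than $s$ from some $f'_{\sigma(j)}$, and $\sigma$ must be a permutation. The other $f'_k$ are then at distance more than $s$ from $f_j$, so $\|f'_{\sigma(j)}-f_j\|\leq\theta s^{1-K}$.
\end{proof}

\subsection{Consistency}

In a SHMM, the windows at the same date in different years are almost independent and have almost the same law. They will play the role of the independent copies in \eqref{eq-Z}. The estimator depends on $R$, on a lag $\tau>2L$, on a threshold $\eta>0$ and on a nonempty set
$$I\subset I_{\max}:=\{L+2,\dots,n-(2R-1)\tau-L\}.$$
For $t\in I$, let $t_i=t+(i-1)\tau$ and let $Z_r(t)$ be the operator \eqref{eq-Z} computed from the windows at $t_1,\dots,t_{2r}$.
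\begin{enumerate}
\item For $2\leq r\leq R$, compute $\hat G_r=\frac1{2|I|}\sum_{t\in I}(Z_r(t)+Z_r(t)^*)$. Let $\hat r$ be the largest $r$ such that the operator norm of $\hat G_r$ exceeds $\eta$. Let $\hat\Pi$ be the spectral projector of $\hat G_{\hat r}$ for the eigenvalues larger than $\eta$.
\item For $m\geq\hat r$, let $\hat N_m$ be the operator $\Sym\circ(\hat\Pi\otimes\mathrm{Id})$ on $\Sym^mH$. Let $\hat K$ be the smallest $m\geq\hat r$ such that $\|\hat N_{m+1}\|<1-\eta$.
\item Let $\hat P$ be the leading eigenvector of $\hat N_{\hat K}$, normalized by $\langle\hat P,e^{\otimes\hat K}\rangle=1$.
\item Let $\hat\nu$ be a family of $\hat K$ probability measures that minimizes $\|P(\hat\nu)-\hat P\|$ up to $1/|I|$. It can be chosen measurably in a countable dense set.
\end{enumerate}
If a step cannot be carried out, we return a fixed arbitrary value. The procedure uses neither $K$, $d$, $\alpha$ nor $\delta$.

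We first analyse it for a general non-homogeneous HMM, in which $Q$ need not be periodic and $\nu_{k,t}$ may differ from $\nu_k$. Let $\mathcal L_t$ be the law of $(X_{t-L},\dots,X_{t+L})$ and let
$$\mathcal B=\rho^\tau+\frac1{|I|}\sum_{t\in I}\sum_{i=1}^{2R}\Big(\TV(\mathcal L_{t_i},\mathcal L_t)+\max_{k\in\mathsf X,\,|s|\leq L}\|\nu_{k,t_i+s}-\nu_k\|\Big).$$

\begin{prop}\label{prop-main}
Assume \ref{A1}, \ref{A3}, $R\geq K-d+2$, and that a proportion at least $\delta$ of the times in $I$ are regular. There are constants $C,\eta_0>0$ such that the following holds. Let $x\geq1$ and $\varepsilon=x|I|^{-1/2}+\mathcal B$. If $C\varepsilon\leq\eta\leq\eta_0$, then with probability at least $1-2Re^{-x^2}$,
$$\hat K=K\quad\text{and}\quad D(\hat\nu,\nu)\leq C\varepsilon.$$
\end{prop}
\begin{proof}
Let $G_r$ be the operator of Lemma \ref{lem-range}, computed with the actual hidden chain and the emission distributions $\nu$.

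\emph{Fluctuations.} The Hilbert--Schmidt norm of $Z_r(t)$ is bounded by a constant. Each $Z_r(t)$ involves at most $2R(2L+1)$ observations, and each observation appears in at most $2R(2L+1)$ terms. Thus changing $Y_u$ moves $\hat G_r$ by at most some $c_u$, where $\sum_uc_u^2\leq C/|I|$. Consider the Doob martingale of $\hat G_r$ with respect to $(X_s,Y_s)_{s\geq1}$. By the forgetting property, its $s$-th increment has norm at most $\sum_{u\geq s}\rho^{u-s}c_u$. By Young's inequality, the squares of these bounds sum to at most $\alpha^{-2}\sum_uc_u^2$. We now use Theorem 3.5 of \citet{pinelis1994}: a centered Hilbert-valued martingale whose increments are bounded by numbers $v_s$ exceeds $y$ in norm with probability at most $2\exp(-y^2/(2\sum_sv_s^2))$. With probability at least $1-2Re^{-x^2}$, we get $\|\hat G_r-\E\hat G_r\|\leq Cx|I|^{-1/2}$ for all $r\leq R$.

\emph{Bias.} By the Markov and forgetting properties, the joint law of the windows at $t_1,\dots,t_{2r}$ is within $2R\rho^{\tau-2L}$ of the product of their laws in total variation. Under this product, the expectation of $Z_r(t)$ is a finite sum over the hidden paths. Each path has weight $\prod_i\mathcal L_{t_i}$ and contributes \eqref{eq-Z} with every $\Phi(Y_s)$ replaced by $\int\Phi\,d\nu_{X_s,s}$. This is a bounded multilinear function of the $\mathcal L_{t_i}$ and of these vectors. Replacing them by $\mathcal L_t$ and $f_{X_s}$ gives $G_r(t)$. Therefore $\|\E\hat G_r-G_r\|\leq C\mathcal B$, and on the above event
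$$\max_{2\leq r\leq R}\|\hat G_r-G_r\|\leq C_1\varepsilon.$$

\emph{The projector.} From now on $r=\min(R,K)$, so that $K-d+2\leq r\leq K$. Let $\Pi$ be the orthogonal projector onto $E_r$. If $C_1\varepsilon\leq\eta\leq\gamma/4$, Lemma \ref{lem-range} and Weyl's inequality show that $\hat r=r$ and that $\hat\Pi$ has the same rank as $\Pi$. The $\sin\theta$ theorem of \citet{davis1970} bounds the distance between such projectors by a multiple of the perturbation divided by the spectral gap. Hence $\|\hat\Pi-\Pi\|\leq C_2\varepsilon$.

\emph{The number of states.} Let $N_m=\Sym\circ(\Pi\otimes\mathrm{Id})$ on $\Sym^mH$, so that $\|\hat N_m-N_m\|\leq C_2\varepsilon$. This operator is self-adjoint and $\langle N_mq,q\rangle=\|(\Pi\otimes\mathrm{Id})q\|^2$. Hence its spectrum lies in $[0,1]$ and its fixed space is $\mathcal P_m$. It preserves the finite-dimensional space $\Sym^mF$, and therefore its orthogonal complement. Let $q$ belong to this complement, and let $\Pi_i$ be the projector onto $F$ acting on the $i$-th factor. The $\Pi_i$ commute and $\Pi_1\cdots\Pi_mq=0$. Using the symmetry of $q$, we get
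$$\langle N_mq,q\rangle\leq\|\Pi_1q\|^2=\frac1m\sum_{i=1}^m\|\Pi_iq\|^2\leq\Big(1-\frac1m\Big)\|q\|^2.$$
Thus there is a constant $g>0$ such that the spectrum of $N_m$ is contained in $[0,1-g]\cup\{1\}$ for $r\leq m\leq K+1$. By Lemma \ref{lem-prol}, $\|N_m\|=1$ for $r\leq m\leq K$ and $\|N_{K+1}\|\leq1-g$. If $C_2\varepsilon\leq\eta\leq g/4$, it follows that $\hat K=K$.

\emph{The emission distributions.} By Lemma \ref{lem-prol}, the eigenvalue $1$ of $N_K$ is simple, with eigenvector $P(\nu)$. The leading unit eigenvector of $\hat N_K$ is therefore within $C\varepsilon$ of $\pm P(\nu)/\|P(\nu)\|$. Since $\langle P(\nu),e^{\otimes K}\rangle=1$ and $\|P(\nu)\|\leq2^{K/2}$, we obtain $\|\hat P-P(\nu)\|\leq C\varepsilon$ if $\eta_0$ is small enough. Finally $\|P(\hat\nu)-P(\nu)\|\leq2\|\hat P-P(\nu)\|+1/|I|$, and Lemma \ref{lem-fact} concludes the proof.
\end{proof}

We can now state the first half of our main result.

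\begin{theo}\label{theo-upper}
Let $R\geq2$ and $J\geq2R$. Consider the above estimator with $\tau=T\lfloor J/(2R)\rfloor$, $I=I_{\max}$ and $\eta=1/\log n$. For all $\alpha,\delta>0$ and every $\nu$ satisfying \ref{A3} and $K-d+2\leq R$, there is a constant $C$, independent of $T$ and $J$, such that for all $Q\in\mathcal Q_T(\alpha,\delta)$,
$$\PP^{Q,\nu}(\hat K\neq K)\leq C\exp\Big(-\frac{n}{C\log^2n}\Big),\qquad\E^{Q,\nu}\left[D(\hat\nu,\nu)\right]\leq\frac C{\sqrt{JT}}.$$
\end{theo}
\begin{proof}
By enlarging $C$, we may assume that $n$ is large. We have $n/(4R)\leq\tau\leq n/(2R)$, so that $|I|\geq n/(4R)$. All times are regular. For later use, we bound $\mathcal B$ without using periodicity. We measure matrices by the largest $\ell^1$ norm of their rows and we set
$$\Delta=\frac1n\sum_{s=1}^{n-\tau-1}\|Q(s+\tau)-Q(s)\|.$$
Let $\Delta_{i,s}=\|Q(s+(i-1)\tau)-Q(s)\|$, and let $u_s$ be the total variation distance between the laws of $X_{s+(i-1)\tau}$ and $X_s$. By \ref{A1}, $u_{s+1}\leq\rho u_s+\Delta_{i,s}$. Iterating up to time $t-L$ and then coupling the transitions inside the window, we get
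\begin{equation}\label{eq-window}
\TV(\mathcal L_{t_i},\mathcal L_t)\leq\rho^{t-L-1}+\sum_{s=1}^{t+L-1}\rho^{(t-L-1-s)_+}\Delta_{i,s}.
\end{equation}
By the triangle inequality, $\sum_{s<n-(i-1)\tau}\Delta_{i,s}\leq2Rn\Delta$. Averaging \eqref{eq-window} over $t\in I$ gives
\begin{equation}\label{eq-bias}
\mathcal B\leq C\left(\rho^\tau+n^{-1}+\Delta\right).
\end{equation}
Here $\tau$ is a multiple of $T$, so $\Delta=0$ and $\mathcal B\leq C/n$. Proposition \ref{prop-main} then applies for all $1\leq x\leq x_n:=c\sqrt n/\log n$, where $c>0$ is a constant. The choice $x=x_n$ gives the first bound. Integrating the tail bound over $x\leq x_n$ and using $D\leq2$, we find that the risk is at most $Cn^{-1/2}+4Re^{-x_n^2}$, which gives the second one.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item For linearly independent emission distributions, one can take $R=2$ whatever $K$ is. The statistic \eqref{eq-Z} then uses three consecutive days in four years, and no upper bound on $K$ is needed.
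\item For fixed $J$, the choice $R=\lfloor J/2\rfloor$ covers at once all the pairs $(K,d)$ such that $J\geq2(K-d+2)$.
\item Proposition \ref{prop-main} only needs a positive proportion of regular times. The transition matrices may be singular during a whole season.
\end{itemize}

\subsection{Applications}

In this paragraph, $\eta=1/\log n$, the matrices satisfy \ref{A1} and \ref{A2}, and the model may change with $n$.

\subsubsection{Trends in the transition matrices}

\begin{cor}
Let $\nu$ be as in Theorem \ref{theo-upper} and let $Q$ be any sequence, periodic or not. Take $2L<\tau\leq n/(2R)$ and $I=I_{\max}$. If $(\rho^\tau+\Delta)\log n\to0$ as $n\to\infty$, then $\PP(\hat K=K)\to1$ and
$$\E\left[D(\hat\nu,\nu)\right]=O\left(n^{-1/2}+\rho^\tau+\Delta\right).$$
\end{cor}
\begin{proof}
Inequality \eqref{eq-bias} still holds, and we apply Proposition \ref{prop-main} as in the proof of Theorem \ref{theo-upper}.
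\end{proof}

For instance, let $Q(t)=q(t\bmod T,t/n)$, where $q$ is arbitrary in its first variable and uniformly Lipschitz in the second. Each day of the year then has its own unknown trend. With $\tau=T$ we have $\Delta=O(1/J)$, and the rate $n^{-1/2}$ is preserved when $\alpha^{-1}\log n\leq T\leq J$.

\subsubsection{Seasonal emission distributions}

\begin{cor}
Let $Q\in\mathcal Q_T(\alpha,\delta)$ and $\nu_{k,t}=\nu_k(t/T)$, where the maps $u\mapsto\nu_k(u)$ are $1$-periodic and H\"older continuous with exponent $\beta\in(0,1]$ for $\|\cdot\|$. Let $u\in(0,1)$ be such that $\nu(u)$ satisfies \ref{A3} and $K-d+2\leq R$. Take $\tau=T$ and $I=\{t:|t/T-u|\leq T^{-1/(2\beta+1)}\}$. If $J\geq2R$ is fixed and $T\to\infty$, then uniformly in $Q$, $\PP(\hat K=K)\to1$ and
$$\E\left[D(\hat\nu,\nu(u))\right]=O\left(T^{-\beta/(2\beta+1)}\right).$$
\end{cor}
\begin{proof}
For large $T$, we have $I\subset I_{\max}$. By \eqref{eq-window} and H\"older continuity, both $|I|^{-1/2}$ and $\mathcal B$ are $O(T^{-\beta/(2\beta+1)})$ when the reference family is $\nu(u)$. We apply Proposition \ref{prop-main} as before.
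\end{proof}

This is the usual rate of nonparametric regression, although the transition matrices have no regularity.

\section{Optimality of the number of periods}\label{sec3}

\subsection{Preliminary lemmas}

We call a vector or a matrix \emph{positive} if all its entries are positive. We shall use twice the following fact about a convex cone $\mathcal C$ in a finite-dimensional space.
\begin{quote}
(C) Let $x$ belong to the closure of $\mathcal C$. If every linear form that is nonnegative on $\mathcal C$ and zero at $x$ vanishes on $\mathcal C$, then $x\in\mathcal C$.
\end{quote}
Indeed, the closure has no proper supporting hyperplane at $x$. So $x$ lies in its relative interior, which is contained in $\mathcal C$ \citep[Theorems 11.6 and 6.3]{rockafellar1970}.

\begin{lem}\label{lem-poly}
Let $c\geq1$ and let $p$ be a polynomial of degree at most $2c+1$ on $\R^{K\times K}$. Assume that $p$ is nonnegative on positive matrices and vanishes at every sum of $c$ positive matrices of rank one. Then $p=0$.
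\end{lem}
\begin{proof}
Assume that $p$ vanishes at all sums of $m\geq c$ positive matrices of rank one. Let $W_0,\dots,W_m$ be such matrices and $q(s_0,\dots,s_m)=p(\sum_is_iW_i)$. If $s_i=0$ and the other variables are positive, the matrix $\sum_js_jW_j$ is positive and is a zero of $p$. It is then a local minimum of $p$, so $q$ and $\partial_iq$ vanish at this point. Hence $s_i^2$ divides $q$ for every $i$. As $\deg q<2(m+1)$, we get $q=0$. By induction, $p$ vanishes at all sums of at least $c$ positive matrices of rank one, and these sums are dense among positive matrices.
\end{proof}

For $p\in\R^{c+1}$ and $v_k,u_k\in\R^c$, let
$$\Psi_p\left((v_k,u_k)_{k\leq c+1}\right)=\Big(\sum_{k=1}^{c+1}v_ku_k^\top,\ \sum_{k=1}^{c+1}p_kv_ku_k^\top\Big)\in\left(\R^{c\times c}\right)^2.$$

\begin{lem}\label{lem-pencil}
Assume that $p_1,\dots,p_{c+1}$ are distinct. There is an open ball $O\subset(\R^{c\times c})^2$ such that, for every $p'$ close enough to $p$, each point of $O$ is the image by $\Psi_{p'}$ of a family of positive vectors.
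\end{lem}
\begin{proof}
Consider the pairs $(M_0,M_1)$ such that $M_0$ is invertible and $M_0^{-1}M_1$ has $c$ distinct real eigenvalues, all different from the $p_k$. They form a nonempty open set. Fix such a pair and let $\chi$ be the characteristic polynomial of $M_0^{-1}M_1$. Let $v_1,\dots,v_c$ be the canonical basis, $v_{c+1}=\one$, and $u_k=w_kv_k$ with $w_k=\prod_{j\neq k}(p_k-p_j)/\chi(p_k)$. Let $(M'_0,M'_1)$ be the image of these vectors by $\Psi_p$. Any $c$ of the $v_k$ have determinant $\pm1$. By the Cauchy--Binet formula and Lagrange interpolation,
$$\det(zM'_0-M'_1)=\sum_{k=1}^{c+1}\prod_{j\neq k}w_j(z-p_j)=w_1\cdots w_{c+1}\,\chi(z).$$
Thus $M'_0$ is invertible and $M_0'^{-1}M'_1$ is similar to $M_0^{-1}M_1$. It follows that $(M_0,M_1)=(gM'_0h,gM'_1h)$ for some invertible $g,h$, and this is the image of $(gv_k,h^\top u_k)_k$.

The image of $\Psi_p$ therefore has nonempty interior. By Sard's theorem, the differential of $\Psi_p$ is surjective somewhere. Some maximal minor of its Jacobian matrix is then a nonzero polynomial, which cannot vanish at all positive points. The implicit function theorem at a positive point where it is nonzero, with $p$ as a parameter, gives the result.
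\end{proof}

\subsection{Non-identifiability}

\begin{theo}\label{theo-lower}
Let $\nu$ satisfy \ref{A3}, and assume that $\nu_1,\dots,\nu_r$ lie on a common affine line, with $r\geq2$. For a small enough $\varepsilon>0$, let
$$\nu'=\left((1-\varepsilon)\nu_1+\varepsilon\nu_2,\ \nu_2,\dots,\nu_K\right).$$
For every $\theta\in(0,1)$, there exist $\alpha,\delta>0$ such that for all $T\geq2$ and $J\leq2r-1$, one can find probability measures $\lambda,\lambda'$ on $\mathcal Q_T(\alpha,\delta)$ with
$$\TV\Big(\int\PP^{Q,\nu}\lambda(dQ),\ \int\PP^{Q,\nu'}\lambda'(dQ)\Big)\leq\theta.$$
Consequently, for every estimator $\hat\nu$ and every $T\geq2$,
$$\max_{\mu\in\{\nu,\nu'\}}\ \sup_{Q\in\mathcal Q_T(\alpha,\delta)}\E^{Q,\mu}\left[D(\hat\nu,\mu)\right]\geq\frac{1-\theta}2D(\nu,\nu')>0.$$
\end{theo}
\begin{proof}
Let $c=r-1$. Discarding years reduces the total variation distance, so we may take $J=2c+1$. We first build a law for $J$ years which is, for both $\nu$ and $\nu'$, a mixture of models whose transitions have rank at most $c$. We then make these transitions invertible without changing the law.

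\emph{Step 1: a common moment.} For $k\leq r$, write $\nu_k=\nu_1+p_k(\nu_2-\nu_1)$. The $p_k$ are distinct, and passing to $\nu'$ amounts to replacing $p_1=0$ by $p'_1=\varepsilon$. Let $O$ be given by Lemma \ref{lem-pencil}. We take $\varepsilon$ so small that the lemma applies to $p'$ and that $\nu'_1\notin\{\nu_1,\dots,\nu_K\}$. For $V\in\R^{c\times K}$ with columns $v_k$ and $U\in\R^{K\times c}$ with rows $u_k^\top$, consider the $c\times c$ matrix of measures $S_\nu(V,U)=V\mathrm{diag}(\nu_1,\dots,\nu_K)U$. It is equal to
\begin{equation}\label{eq-S}
S=M_0\,\nu_1+M_1\,(\nu_2-\nu_1)+\sum_{k>r}v_ku_k^\top\nu_k,
\end{equation}
where $(M_0,M_1)=\Psi_p((v_k,u_k)_{k\leq r})$. The same formula holds for $S_{\nu'}(V,U)$, with $\Psi_{p'}$ instead of $\Psi_p$. All these matrices belong to one finite-dimensional space.

Now let $S$ be the random matrix \eqref{eq-S} in which $(M_0,M_1)$ is uniform on $O$ and the entries of $(v_k,u_k)_{k>r}$ are uniform on $[1,2]$, all independently. Let $\Sigma=\E[S^{\otimes J}]$. By Lemma \ref{lem-pencil}, each value of $S$ can be written as $S_\nu(V,U)$ with $V,U$ positive, and also as $S_{\nu'}(V',U')$ with $V',U'$ positive.

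We call \emph{box} a product of compact intervals of $(0,\infty)$ with nonempty interiors. Let $\mathcal C$ be the convex cone generated by the tensors $\E[S_\nu(V,U)^{\otimes J}]$, where $(V,U)$ is uniform on a box. Shrinking the boxes, we see that its closure contains $S_\nu(V,U)^{\otimes J}$ for all positive $V,U$, and hence contains $\Sigma$. Let $\ell$ be a linear form that is nonnegative on $\mathcal C$ and zero at $\Sigma$. Then $\ell(S^{\otimes J})$ is a nonnegative random variable with mean zero. As a polynomial in $M_0$, $M_1$ and $(v_k,u_k)_{k>r}$, it vanishes on an open set, hence everywhere. Thus $\ell$ vanishes on $\mathcal C$. By (C), there are finitely many boxes, indexed by $z$, and weights $w_z>0$ such that
\begin{equation}\label{eq-site}
\Sigma=\sum_zw_z\,\E\left[S_\nu(V_z,U_z)^{\otimes J}\right],
\end{equation}
with $(V_z,U_z)$ uniform on the box $z$. In particular, $V_z$ and $U_z$ are independent.

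\emph{Step 2: invertible matrices.} For two indices $z,z'$, let $\Omega_{zz'}=\E[(U_zV_{z'})^{\otimes J}]$, where $U_z$ and $V_{z'}$ are independent. Consider the convex cone generated by the $W^{\otimes J}$, with $W\in\R^{K\times K}$ positive and invertible. By density of invertible matrices, its closure contains $\Omega_{zz'}$. Let $\ell$ be nonnegative on this cone and zero at $\Omega_{zz'}$. The polynomial $W\mapsto\ell(W^{\otimes J})$ has degree at most $2c+1$ and is nonnegative on positive matrices. It vanishes at $UV$ for $(U,V)$ in a box, hence for all $(U,V)$, that is at all sums of $c$ matrices of rank one. By Lemma \ref{lem-poly}, it is zero. By (C), there are a finite set $\mathcal W$ of positive invertible matrices and weights $w_{zz'}(W)\geq0$ such that
\begin{equation}\label{eq-bond}
\Omega_{zz'}=\sum_{W\in\mathcal W}w_{zz'}(W)\,W^{\otimes J}\qquad\text{for all }z,z'.
\end{equation}

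\emph{Step 3: whole years.} Let $S_1,\dots,S_T$ be independent copies of $S$. We define nonzero finite positive measures on $\mathsf Y^T$ and on $\mathsf Y^{JT}$ by
$$m(dy_1,\dots,dy_T)=\one^\top S_1(dy_1)\cdots S_T(dy_T)\one,\qquad\mathbb M=\E\left[m^{\otimes J}\right].$$
The measure $m^{\otimes J}$ is a multilinear function of $S_1^{\otimes J},\dots,S_T^{\otimes J}$. To compute $\mathbb M$, we may therefore replace each $S_t^{\otimes J}$ by the right-hand side of \eqref{eq-site}. This gives a weighted sum over $z_1,\dots,z_T$. In each term, $S_t=S_\nu(V^{(t)},U^{(t)})$, where the $2T$ matrices $V^{(t)},U^{(t)}$ are independent. With $\boldsymbol\nu=\mathrm{diag}(\nu_1,\dots,\nu_K)$, the measure $m$ becomes
$$m_\omega(dy_1,\dots,dy_T)=a^\top\boldsymbol\nu(dy_1)W_1\boldsymbol\nu(dy_2)\cdots W_{T-1}\boldsymbol\nu(dy_T)\,b,\qquad\omega=(a,W_1,\dots,W_{T-1},b),$$
where $a=(V^{(1)})^\top\one$, $W_t=U^{(t)}V^{(t+1)}$ and $b=U^{(T)}\one$. These variables are independent, and $m_\omega^{\otimes J}$ is multilinear in the $W_t^{\otimes J}$. We may thus replace each $W_t^{\otimes J}$ by the right-hand side of \eqref{eq-bond}, with $(z,z')=(z_t,z_{t+1})$. We obtain
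\begin{equation}\label{eq-mix}
\mathbb M=\int m_\omega^{\otimes J}\,\lambda_0(d\omega),
\end{equation}
where $\lambda_0$ is a finite positive measure under which all the $W_t$ belong to $\mathcal W$. There are finitely many boxes and $\mathcal W$ is finite. Hence there is $\kappa\geq1$, \emph{independent of $T$}, such that all the entries of $a$, $b$ and the $W_t$ belong to $[1/\kappa,\kappa]$, and $|\det W_t|\geq1/\kappa$.

\emph{Step 4: transition matrices.} Let $h_T=b$ and $h_t=W_th_{t+1}$ for $t<T$. We set
$$\pi_k=\frac{a_kh_1(k)}{a^\top h_1},\qquad Q_{kl}(t)=\frac{W_t(k,l)\,h_{t+1}(l)}{h_t(k)},\quad1\leq t<T.$$
These are a probability vector and stochastic matrices. By telescoping, $m_\omega=(a^\top h_1)P_\omega$, where $P_\omega$ is the law of $T$ observations of the HMM with parameters $\pi$, $Q(1),\dots,Q(T-1)$ and $\nu$. The ratio of two entries of any $h_t$ is at most $\kappa^2$, and $h_t(k)\leq K\kappa^3h_{t+1}(k)$. Hence
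$$\pi_k\geq\frac1{K\kappa^4},\qquad Q_{kl}(t)\geq\frac1{K\kappa^4},\qquad|\det Q(t)|\geq\frac1{\kappa(K\kappa^3)^K}.$$
Let $\lambda$ be the probability measure proportional to $(a^\top h_1)^J\lambda_0(d\omega)$, and let $\bar{\mathbb M}$ be $\mathbb M$ divided by its mass. Then \eqref{eq-mix} reads $\int P_\omega^{\otimes J}\lambda(d\omega)=\bar{\mathbb M}$.

\emph{Step 5: joining the years.} Let $s=\theta/J\leq1/2$ and $Q(T)=(1-s)\one\pi^\top+s\,\mathrm{Id}$. This matrix has determinant $s^{K-1}$ and entries at least $1/(2K\kappa^4)$. The periodic extension of $Q$ thus belongs to $\mathcal Q_T(\alpha,\delta)$ for some $\alpha,\delta>0$ independent of $T$, and we regard $\lambda$ as a law on this set. Every row of $Q(T)$ dominates $(1-s)\pi$, and so does the stationary distribution of $Q(1)\cdots Q(T)$. Therefore $\PP^{Q,\nu}\geq(1-s)^JP_\omega^{\otimes J}$, and
$$\int\PP^{Q,\nu}\lambda(dQ)\geq(1-\theta)\bar{\mathbb M}.$$
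The argument applies in the same way to $\nu'$, with the same random matrix $S$ and hence the same $\bar{\mathbb M}$. We keep the smaller values of $\alpha$ and $\delta$. Both mixtures dominate $(1-\theta)\bar{\mathbb M}$, which proves the first statement. For the second, we integrate $D(\hat\nu,\nu)+D(\hat\nu,\nu')\geq D(\nu,\nu')$ against this common part.
\end{proof}

Combining the two theorems, we obtain the exact threshold.

\begin{theo}\label{theo-main}
Let $2\leq d\leq K$ and $J\geq1$, and assume that $\mathsf Y$ has at least $d$ points. The following statements are equivalent.
\begin{enumerate}
\item $J\geq2(K-d+2)$.
\item There are estimators $\hat\nu_T$ based on $J$ years such that, for all $\alpha,\delta>0$ and every family $\nu$ of $K$ distinct distributions spanning a space of dimension $d$,
$$\sup_{Q\in\mathcal Q_T(\alpha,\delta)}\E^{Q,\nu}\left[D(\hat\nu_T,\nu)\right]\underset{T\to\infty}{\longrightarrow}0.$$
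\item The same holds with the rate $O(T^{-1/2})$, for estimators that use neither $K$ nor $d$.
\end{enumerate}
\end{theo}
\begin{proof}
Theorem \ref{theo-upper} with $R=\lfloor J/2\rfloor$ shows that the first statement implies the third, which implies the second. Now let $r=K-d+2$ and $J\leq2r-1$. Choose distinct points $y_1,\dots,y_d$. Let $\nu$ consist of $r$ distinct distributions on $\{y_1,y_2\}$ and of the Dirac masses at $y_3,\dots,y_d$. Both $\nu$ and the family $\nu'$ of Theorem \ref{theo-lower} have $K$ distinct elements and span a space of dimension $d$. Hence the second statement fails.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Two distributions always lie on a line, so three years are insufficient for \emph{every} $\nu$. If $d=2$, all $K$ distributions lie on a line. For $d=K$ and for $d=2$, the threshold is therefore exact at each family $\nu$. For $2<d<K$, it is the worst case over the families with these values of $K$ and $d$.
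\item The lower bound is not caused by matrices that degenerate as $T$ grows, since $\alpha$ and $\delta$ do not depend on $T$. These constants are produced by the construction. A smaller class, such as smoothly varying matrices, may require fewer years.
\item With $s=0$ in Step 5, the years are independent and the two mixtures are exactly equal. This covers a panel of $J$ independent series that share unknown time-dependent transition matrices.
\item The rainfall model of \citet{touron2018} has four states with constant emission distributions. If they are linearly independent, the threshold is four years. If only the occurrence of rain is recorded, with distinct probabilities in the four states, it is eight years. These statements are asymptotic in $T$ and do not quantify the accuracy reached at $T=365$.
\end{itemize}

\subsection{Inconsistency of the maximum likelihood estimator}

Theorem \ref{theo-upper} could not have been obtained with the unrestricted MLE, even far above the threshold. Let $K=2$ and $\mathsf Y=\{0,1\}$, and let $\nu_k$ be the Bernoulli distribution with parameter $p_k$. We maximize the likelihood over $p\in[0,1]^2$, the initial distribution and all $T$-periodic sequences of transition matrices.

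\begin{prop}
Let $J\geq1$, $0<\varepsilon<4^{-J-1}\log2$ and $p^*=(\frac12-\varepsilon,\frac12+\varepsilon)$. Whatever the true transition matrices are, with probability tending to one as $T\to\infty$, every maximizer $\hat p$ satisfies $\max_k|\hat p_k-\frac12|>2\varepsilon$.
\end{prop}
\begin{proof}
If $\max_k|p_k-\frac12|\leq2\varepsilon$, the likelihood is at most $(\frac12+2\varepsilon)^n\leq2^{-n}e^{4\varepsilon JT}$. Now take $p=(0,1)$ and independent hidden states, the probability of state $2$ at each date being the observed frequency of $1$ at this date. Each date contributes a factor at least $2^{-J}$ to the likelihood, and a factor $1$ if its $J$ observations are equal. If there are $N$ such dates, the likelihood is at least $2^{-n}2^{JN}$. Under the true model and given the hidden chain, the dates are independent and each has equal observations with probability at least $2\cdot4^{-J}$. So $N\geq4^{-J}T$ with probability tending to one, and then $2^{JN}>e^{4\varepsilon JT}$.
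\end{proof}

\section{Conclusion}

The emission distributions of a SHMM can be learnt without modelling the seasonality of the transitions, and without observing many periods. We showed that $2(K-d+2)$ periods are necessary and sufficient, and that they already give the number of states and the parametric rate. The same estimator allows for slow trends in the transitions and for emission distributions that vary smoothly over the year.

Two questions remain open. For $2<d<K$, a particular family, for instance one in general position, may need fewer periods than the worst case, and we only place its threshold between $4$ and $2(K-d+2)$. Also, we did not optimize the constants or the computational cost of the estimator, and the smallest achievable asymptotic variance is unknown.

\begin{thebibliography}{99}
\small
\bibitem[Abraham et~al.(2023)]{abraham2023} K. Abraham, E. Gassiat and Z. Naulet. Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293, 2023.
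\bibitem[Alexandrovich et~al.(2016)]{alexandrovich2016} G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103:423--434, 2016.
\bibitem[Allman et~al.(2009)]{allman2009} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37:3099--3132, 2009.
\bibitem[Ardila and Postnikov(2010)]{ardila2010} F. Ardila and A. Postnikov. Combinatorics and geometry of power ideals. \emph{Trans. Amer. Math. Soc.}, 362:4357--4384, 2010.
\bibitem[Bonhomme(2012)]{bonhomme2012} S. Bonhomme. Functional differencing. \emph{Econometrica}, 80:1337--1385, 2012.
\bibitem[Davis and Kahan(1970)]{davis1970} C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem[De~Castro et~al.(2016)]{decastro2016} Y. De Castro, E. Gassiat and C. Lacour. Minimax adaptive estimation of nonparametric hidden Markov models. \emph{J. Mach. Learn. Res.}, 17, 2016.
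\bibitem[Diehn et~al.(2019)]{diehn2019} M. Diehn, A. Munk and D. Rudolf. Maximum likelihood estimation in hidden Markov models with inhomogeneous noise. \emph{ESAIM Probab. Stat.}, 23:492--523, 2019.
\bibitem[Gassiat et~al.(2016)]{gassiat2016} E. Gassiat, A. Cleynen and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.}, 26:61--71, 2016.
\bibitem[Holtz and Ron(2011)]{holtz2011} O. Holtz and A. Ron. Zonotopal algebra. \emph{Adv. Math.}, 227:847--894, 2011.
\bibitem[Hsu et~al.(2012)]{hsu2012} D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.}, 78:1460--1480, 2012.
\bibitem[Leh\'ericy(2019)]{lehericy2019} L. Leh\'ericy. Consistent order estimation for nonparametric hidden Markov models. \emph{Bernoulli}, 25:464--498, 2019.
\bibitem[Leh\'ericy and Touron(2021)]{lehericy2021} L. Leh\'ericy and A. Touron. Consistency of the maximum likelihood estimator in hidden Markov models with trends. arXiv:2112.08731, 2021.
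\bibitem[Lepski et~al.(1999)]{lepski1999} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem[Lindsay(1989)]{lindsay1989} B. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17:722--740, 1989.
\bibitem[Marcus(1963)]{marcus1963} M. Marcus. The permanent analogue of the Hadamard determinant theorem. \emph{Bull. Amer. Math. Soc.}, 69:494--496, 1963.
\bibitem[Neyman and Scott(1948)]{neyman1948} J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem[Pinelis(1994)]{pinelis1994} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem[Pouzo et~al.(2025)]{pouzo2025} D. Pouzo, Z. Psaradakis and M. Sola. On the robustness of mixture models in the presence of hidden Markov regimes with covariate-dependent transition probabilities. \emph{Econometric Theory}, 2025.
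\bibitem[Rockafellar(1970)]{rockafellar1970} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Song et~al.(2010)]{song2010} L. Song, B. Boots, S. Siddiqi, G. Gordon and A. Smola. Hilbert space embeddings of hidden Markov models. In \emph{Proc. 27th International Conference on Machine Learning}, 2010.
\bibitem[Touron(2018)]{touron2018} A. Touron. Consistency of the maximum likelihood estimator in seasonal hidden Markov models. arXiv:1802.08161, 2018.
\bibitem[Vandermeulen and Scott(2019)]{vandermeulen2019} R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 47:2704--2733, 2019.
\end{thebibliography}

\end{document}
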